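\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\Prob}{\mathcal P}
\newcommand{\K}{\mathcal K}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Supp}{Supp}

\title{Generic convergence and ground-state selection for two-layer neural networks in Schr\"odinger eigenvalue problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dus and Ehrlacher introduced a constrained Wasserstein gradient flow which trains an infinite-width two-layer network on the Schr\"odinger energy. They proved that if the flow converges in the 2-Wasserstein distance, then its limit represents an eigenfunction. Convergence itself and selection of the ground state were left open.

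We address both questions for the same flow, with no added noise or regularization. For Baire-generic initial measures, the Rayleigh quotient converges to an eigenvalue, with no assumption on the trajectory. If a generic measure is mixed with a large enough proportion of the uniform law and then normalized, the network converges in $H^1$ to the ground state. This operation does not change the initial wave function, and no bound on the initial energy is required. The results need no Barron regularity and cover fermionic Coulomb systems in a box. We also show that genericity cannot be dropped from the ground-state theorem, and that for nowhere smooth bounded potentials the hypotheses of the earlier theorem are never satisfied.
\end{abstract}

\section{Introduction}

This work concerns the long-time behavior of gradient training when a two-layer neural network is used to compute the lowest eigenpair of
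\begin{equation}\label{eq:eig}
-\Delta u+Wu=\lambda u\ \text{ in }\Omega=(0,1)^d,\qquad \partial_nu=0\ \text{ on }\partial\Omega .
\end{equation}
At infinite width, the network is described by a probability measure $\mu$ on the parameters of one neuron. Following their study of the Poisson problem \cite{DEPoisson}, Dus and Ehrlacher \cite{DE} constructed the Wasserstein gradient flow $(\mu_t)$ of the energy under the constraint $\|u\|_{L^2}=1$. Their main result \cite[Theorems 4 and 5]{DE} is the following. Suppose that $W$ is bounded, that the support of $\mu_0$ contains all neurons with zero output weight and bias in a fixed interval, and that \emph{$\mu_t$ converges in the Wasserstein distance $W_2$}. Then the limit represents an eigenfunction, possibly an excited one.

Conditional statements of this kind originate with Chizat and Bach \cite{CB}, who treat convex losses. Wojtowytsch \cite{Woj} weakened the assumption, for ReLU networks, to convergence of the velocity potential. The recent extension to further architectures by Petit, Poon and Peyr\'e \cite{PPP} still assumes convergence in $W_2$. Chizat, Colombo, Colombo and Fern\'andez-Real \cite{CCCF} prove convergence with rates for ReLU regression on the sphere, under regularity, positivity and small initial loss assumptions. Problem \eqref{eq:eig} has the additional difficulty that it is not convex even in function space, every excited state being a critical point. Convergence to the ground state is known for certain gradient flows posed directly in function space \cite{HP}, and has been studied for neural quantum states in the lazy regime, where the tangent kernel is frozen \cite{Lot}. These results do not cover the flow of \cite{DE}.

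The first contribution of this paper removes the convergence assumption for generic initial measures (Theorem~\ref{th:generic}). The initial function and the active neurons are arbitrary. Genericity bears only on an arbitrarily small mass of \emph{silent} neurons, by which we mean neurons whose output weight is initially zero. For a suitable law of these neurons we also obtain a rate (Theorem~\ref{th:rate}). We show that the silent neurons can be placed so as to visit prescribed positions at prescribed times, and that a neuron visiting a point where the residual is large must dissipate much energy, either before or after its visit. The first step extends to countably many interacting neurons the topological argument used for a single test neuron in \cite{CB,PN,DE}. The second is a quantitative, two-sided form of the sign separation in \cite[Theorem 6]{DE}.

The second contribution is convergence in $H^1$ to the ground state, from a generic initial wave function of any energy, provided the output weights are spread on a large scale (Theorem~\ref{th:ground}). We use the lazy-training approximation of Chizat, Oyallon and Bach \cite{COB}, but only on a short initial time interval, during which the energy falls below the first excited level. The exact convergence takes place afterwards, under the full nonlinear dynamics.

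Third, since only the quadratic form of the operator is used, the results apply to Coulomb singularities and to antisymmetric wave functions, two features set aside in \cite{DE}.

Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:main} states the results. Convergence is proved in Section~\ref{sec:conv}, ground-state selection in Section~\ref{sec:ground}, and two complementary propositions in Section~\ref{sec:compl}.

\medskip
\noindent\textbf{Notation.} We write $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2(\Omega)$ and $\Prob(Y)$ for the probability measures on $Y$. The constant $C$ may change from line to line.

\section{Preliminaries and notation}\label{sec:prelim}

\subsection{Problem setting}

Let $d\ge2$. We assume that $W$ is real and measurable, and that for every $\varepsilon>0$ there is $C_\varepsilon$ with
\[
\int_\Omega|W|u^2\le\varepsilon\|\nabla u\|_{L^2}^2+C_\varepsilon\|u\|_{L^2}^2\qquad\text{for all }u\in H^1(\Omega).
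\]
This holds for bounded $W$. By Hardy's inequality and an extension operator, it also holds for the Coulomb potential of $N$ electrons and finitely many nuclei, with $d=3N$. Let $P$ be either the identity or, if $d=3N$, the antisymmetrization in the $N$ electron positions. Set $H:=PH^1(\Omega)$, with the $H^1$ norm. The setting of \cite{DE} is $P=\mathrm{Id}$ and $W\in L^\infty$. Define
\[
\mathfrak a(u,v):=\int_\Omega\nabla u\cdot\nabla v+Wuv,\qquad \Lambda(u):=\mathfrak a(u,u),\qquad \Sph:=\{u\in H:\|u\|_{L^2}=1\}.
\]
For large $C$, the form $\Lambda(u)+C\|u\|_{L^2}^2$ is the square of an equivalent Hilbert norm on $H$. Since $H$ embeds compactly in $L^2$, the spectrum consists of distinct eigenvalues $\lambda_1<\lambda_2<\cdots\to\infty$ of finite multiplicity. We write $S_\lambda\subset\Sph$ for the compact set of normalized eigenfunctions of $\lambda$, and $\dist$ for the distance in $H$. The spectral decomposition gives
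\begin{equation}\label{eq:gap}
\dist(u,S_{\lambda_1})^2\le C\,(\Lambda(u)-\lambda_1)\qquad(u\in\Sph).
\end{equation}
In the setting of \cite{DE}, it is classical that $S_{\lambda_1}=\{\pm\phi_1\}$ with $\phi_1>0$.

\subsection{Activation function}

Let $\sigma\ne0$ be a $C^\infty$ function supported in $[-2,2]$, for instance the regularized hat function $\sigma_{H,\tau}$, $\tau\ge1$, of \cite{DE}. Set
\[
B:=S^{d-1}\times[-\sqrt d-2,\sqrt d+2],\qquad \varphi_\omega:=P\bigl[x\mapsto\sigma(w\cdot x+b)\bigr]\quad\text{for }\omega=(w,b).
\]
The map $\omega\mapsto\varphi_\omega\in H$ is smooth, and vanishes with all its derivatives when $|b|\ge\sqrt d+2$. Neurons outside $B$ are therefore inert, and nothing is lost by moving them to $\partial B$. For functions of $\omega$, $\nabla$ is the Riemannian gradient. We write $d\omega$ for the Riemannian volume of $B$, normalized to have mass one.

\begin{lemma}\label{lem:dense}
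If $f\in H^*$ and $f(\varphi_\omega)=0$ for all $\omega\in B$, then $f=0$.
\end{lemma}

\begin{proof}
Extend $\tilde f:=f\circ P$ to complex-valued functions. Taking the Fourier transform in $b$ gives $\widehat\sigma(s)\tilde f(e^{isw\cdot x})=0$ for all $s\in\R$ and $w\in S^{d-1}$. The entire function $\widehat\sigma$ has isolated zeros, so $\tilde f(e^{ik\cdot x})=0$ for all $k\in\R^d$. Trigonometric polynomials are dense in $H^1(\Omega)$.
\end{proof}

\subsection{Infinite-width networks and the constrained flow}

A neuron is a point $\theta=(a,\omega)\in\R\times B$, where $a$ is its output weight. A finite, compactly supported measure $\mu\ge0$ on $\R\times B$ represents the function $u_\mu:=\int a\varphi_\omega\,d\mu$. Put
\[
K_r:=[-r,r]\times B,\qquad X_r:=\{\mu\in\Prob(K_r):u_\mu\in\Sph\},\qquad X:=\bigcup_{r>0}X_r .
\]
We give $\Prob(K_r)$ the narrow topology, which is that of $W_2$. For $u\in H$ let $q_u(\omega):=\mathfrak a(u,\varphi_\omega)$ and $c_u(\omega):=\langle u,\varphi_\omega\rangle$. For $\mu\in X$ and $u=u_\mu$, the Lagrange multiplier and the reduced potential are
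\begin{equation}\label{eq:mult}
\ell_\mu:=\frac{\int(q_uc_u+a^2\nabla q_u\cdot\nabla c_u)\,d\mu}{\int(c_u^2+a^2|\nabla c_u|^2)\,d\mu},\qquad \psi_\mu:=q_u-\ell_\mu c_u .
\end{equation}
The constrained flow is $\mu_t=(\chi_t)_\#\mu_0$, where the characteristic $\chi_t(\theta)=(a(t),\omega(t))$ starts at $\theta$ and solves
\begin{equation}\label{eq:flow}
\dot a=-\psi_{\mu_t}(\omega),\qquad\dot\omega=-a\nabla\psi_{\mu_t}(\omega).
\end{equation}
In \cite{DE}, $\ell_\mu$ and $a\psi_\mu$ are denoted $\sigma_\mu$ and $V^C_{\tau,\mu}$. We abbreviate $u_{\mu_t},\ell_{\mu_t},\psi_{\mu_t}$ to $u_t,\ell_t,\psi_t$. We also use the \emph{residual}
\[
\rho_u:=q_u-\Lambda(u)c_u,\qquad\rho_t:=\rho_{u_t}.
\]
By Lemma~\ref{lem:dense}, $u\in\Sph$ is an eigenfunction if and only if $\rho_u=0$.

\begin{proposition}[Well-posedness]\label{prop:wp}
For $\mu_0\in X_r$, system \eqref{eq:flow} has a unique global solution, and $\mu_t\in X$ for all $t$. The map $(\mu_0,t,\theta)\mapsto\chi_t(\theta)$ is continuous on $X_r\times[0,\infty)\times K_r$, and points of $\R\times\partial B$ do not move. Moreover
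\begin{equation}\label{eq:diss}
\frac d{dt}\Lambda(u_t)=-2D(t),\qquad D(t):=\int|\partial_t\chi_t(\theta)|^2\,d\mu_0(\theta).
\end{equation}
\end{proposition}

For bounded $W$ and $P=\mathrm{Id}$, this is the flow of \cite[Theorem 3]{DE}. A proof covering our setting is given in Section~\ref{sec:estimates}.

\subsection{Generic measures}

\begin{definition}
Let $Y$ be $B$ or $K_1$. A property holds for \emph{generic} $\mu\in\Prob(Y)$ if it holds on a countable intersection of sets which are narrowly open and dense in total variation.
\end{definition}

Such an intersection is a dense $G_\delta$ both for $W_2$ and for total variation. It is also a dense $G_\delta$ among probability densities in $L^1$. Indeed, if $\mu$ has a density and $\mu'$ lies in one of the open sets, we may replace $(\mu'-\mu)^+$ by a narrowly close absolutely continuous measure of the same mass. Having full support is a generic property, so the support condition of \cite{DE} is itself a genericity condition in this sense.

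If $\mu\in\Prob(K_1)$ and $u_\mu\ne0$, its \emph{normalization} $\widehat\mu\in X$ is the image of $\mu$ under $(a,\omega)\mapsto(a/\|u_\mu\|_{L^2},\omega)$. The condition $u_\mu\neq0$ is narrowly open. It is dense in total variation, as one sees by mixing in a single atom.

\section{Main theoretical results}\label{sec:main}

\subsection{Convergence of the constrained flow}

In the next two theorems, $0<m<1$, and $\mu^\circ$ is any nonnegative measure on some $K_r$, of mass $1-m$, with $u_{\mu^\circ}\in\Sph$. For $\nu\in\Prob(B)$ we consider
\begin{equation}\label{eq:init}
\mu_0=\mu^\circ+m\,\delta_0\otimes\nu\in X_r .
\end{equation}
The initial function does not depend on $\nu$.

\begin{theorem}[Generic convergence]\label{th:generic}
For generic $\nu\in\Prob(B)$, the flow issued from \eqref{eq:init} has the following properties.
\begin{enumerate}
\item[(i)] $\Lambda(u_t)$ decreases to an eigenvalue $\lambda$.
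\item[(ii)] $\displaystyle\liminf_{T\to\infty}\frac1{\log T}\int_3^T\Bigl(\dist(u_t,S_\lambda)^2+|\ell_t-\lambda|^2\Bigr)\frac{dt}t=0$.
\item[(iii)] If $\Lambda(u_t)<\lambda_2$ for some $t\ge0$, then $\dist(u_t,S_{\lambda_1})\to0$ as $t\to\infty$.
\end{enumerate}
The same holds for the flow issued from $\widehat\mu$, for generic $\mu\in\Prob(K_1)$.
\end{theorem}

This will follow from a quantitative statement.

\begin{theorem}[Decay of the residual]\label{th:rate}
Let $\frac23<\gamma<1$. There is $\nu\in\Prob(B)$ such that the flow issued from \eqref{eq:init} satisfies
\begin{equation}\label{eq:rate}
\int_3^\infty\frac{\|\rho_t\|_{L^2(B)}^2}{t(\log t)^\gamma}\,dt\le\frac Cm,
\end{equation}
where $C$ depends only on $d,\sigma,W,P,r,\gamma$. In particular, for all $T\ge3$,
\[
\mathcal R_T(\mu_0):=\frac1{\log T}\int_3^T\|\rho_t\|^2_{L^2(B)}\frac{dt}t\le\frac C{m(\log T)^{1-\gamma}} .
\]
\end{theorem}

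\subsection{Selection of the ground state}

We say that a flow \emph{converges to the ground state} if $\dist(u_t,S_{\lambda_1})\to0$. When $\lambda_1$ is simple, as in \cite{DE}, this means by continuity that $u_t\to\phi_1$ or $u_t\to-\phi_1$ in $H^1(\Omega)$.

Let $\mathfrak m$ be the uniform probability measure on $K_1$, so that $u_{\mathfrak m}=0$. For $\mu\in\Prob(K_1)$ with $u_\mu\ne0$ and an integer $n\ge1$, define
\[
\mu^{[n]}:=\text{the normalization of }\Bigl(1-\frac1n\Bigr)\mathfrak m+\frac1n\,\mu .
\]
All the measures $\mu^{[n]}$ represent the same function $u_\mu/\|u_\mu\|_{L^2}$, so they all have the same energy.

\begin{theorem}[Convergence to the ground state]\label{th:ground}
For generic $\mu\in\Prob(K_1)$ there is $n_0$ such that, for every $n\ge n_0$, the flow issued from $\mu^{[n]}$ converges to the ground state.
\end{theorem}

The convergence is exact for each fixed $n\ge n_0$. The same proof gives a density statement.

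\begin{corollary}\label{cor:dense}
For every $\mu_0\in X$ and $\varepsilon>0$ there is $\tilde\mu_0\in X$, with $\|\tilde\mu_0-\mu_0\|_{TV}\le\varepsilon$ and $\|u_{\tilde\mu_0}-u_{\mu_0}\|_H\le\varepsilon$, whose flow converges to the ground state.
\end{corollary}

\begin{remark}[Finite width]
Suppose that the flow issued from $\widehat\mu$ converges to the ground state. Let $\mu_k\to\mu$ in $\Prob(K_1)$, for instance empirical measures of $k$ independent samples, and let $u^k_t$ be the network trained from $\widehat{\mu_k}$. For $t\ge T$ we have $\Lambda(u_t^k)\le\Lambda(u_T^k)$, and $\Lambda(u_T^k)\to\Lambda(u_T)$ by Proposition~\ref{prop:wp}. By \eqref{eq:gap}, $\dist(u_t^k,S_{\lambda_1})\to0$ as $\min(k,t)\to\infty$.
\end{remark}

\subsection{Complementary results}

For measures which are not generic, the convergence assumption of \cite{DE} can be weakened, in the spirit of \cite{Woj}.

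\begin{proposition}\label{prop:all}
Let $\mu_0\in X$ with $\{0\}\times B\subset\Supp\mu_0$. If $u_t\to u_\infty$ in $L^2(\Omega)$ and $\ell_t\to\lambda\in\R$, then $\lambda$ is an eigenvalue, $u_\infty\in S_\lambda$, and $u_t\to u_\infty$ in $H$.
\end{proposition}

Convergence of $\mu_t$ in $W_2$ implies both assumptions \cite[Lemma 9]{DE}, so this contains the theorem of Dus and Ehrlacher. The last result shows that several natural strengthenings of Theorems~\ref{th:generic} and~\ref{th:ground} are false.

\begin{proposition}\label{prop:sharp}
Let $P=\mathrm{Id}$ and $W\in L^\infty(\Omega)$.
\begin{enumerate}
\item[(a)] Suppose that there is no open ball on which $W$ agrees a.e.\ with a $C^\infty$ function. Then, for any flow, $\int|a|\,d\mu_{t_k}\to\infty$ whenever $u_{t_k}$ converges in $L^2$ to an eigenfunction. No flow with $\{0\}\times B\subset\Supp\mu_0$ converges in $W_2$. No flow satisfies $\|u_t-\phi\|_{L^2}=O(t^{-\alpha})$ with $\phi$ an eigenfunction and $\alpha>0$.
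\item[(b)] Suppose that $W$ is invariant under the exchange of $x_1$ and $x_2$. There is $\mu\in\Prob(K_1)$ with a smooth positive density such that, for every $n$, the flow issued from $\mu^{[n]}$ satisfies $\Lambda(u_t)\ge\lambda_2$ for all $t$.
\end{enumerate}
\end{proposition}

\section{Proof of convergence}\label{sec:conv}

In this section, constants depend only on $d,\sigma,W,P,r$ and $\gamma$.

\subsection{Well-posedness and a priori estimates}\label{sec:estimates}

Set $h(t):=\sqrt{(1+t)D(t)}$ and $\|f\|_{C^1}:=\|f\|_\infty+\|\nabla f\|_\infty$ for functions on $B$.

\begin{lemma}\label{lem:apriori}
There is $C_0\ge1$ such that, for all $\mu_0\in X_r$ and $t\ge0$,
\begin{gather}
\|u_t\|_H+\|\rho_t\|_{C^1}+\int_0^\infty D\le C_0,\label{eq:ap1}\\
|\Lambda(u_t)-\ell_t|+\|\psi_t-\rho_t\|_{C^1}+\|\partial_t\rho_t\|_\infty\le C_0\,h(t).\label{eq:ap2}
\end{gather}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:wp} and Lemma~\ref{lem:apriori}]
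Extend the formulas to all $w\ne0$ and $b\in\R$, reading $\nabla$ as $((I-ww^\top/|w|^2)\nabla_w,\partial_b)$. Then \eqref{eq:flow} is an ordinary differential equation for $\chi\in C(K_r;\R^{d+2})$, with parameter $\mu_0$. It is defined on the open set where $w$ does not vanish and the denominator in \eqref{eq:mult} is positive. There the right-hand side is continuous in $(\mu_0,\chi)$ and locally Lipschitz in $\chi$, locally uniformly in $\mu_0$. If $u_\mu\in\Sph$, then $\int ac_{u_\mu}\,d\mu=1$, so the denominator is at least $(\int a^2d\mu)^{-1}$. The Cauchy--Lipschitz theorem thus gives a unique maximal solution, depending continuously on $\mu_0$.

Along this solution $|w|=1$. Points with $|b|=\sqrt d+2$ are equilibria, so $\R\times B$ is invariant. We have
\begin{equation}\label{eq:udot}
\dot u_t=-\int\bigl(\psi_t(\omega)\varphi_\omega+a^2\,\mathrm d\varphi_\omega[\nabla\psi_t(\omega)]\bigr)\,d\mu_t ,
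\end{equation}
where $\mathrm d\varphi_\omega$ is the differential in $\omega$. The definition of $\ell_t$ gives $\langle u_t,\dot u_t\rangle=0$. Hence $u_t\in\Sph$, and
\[
\mathfrak a(u_t,\dot u_t)=\mathfrak a(u_t,\dot u_t)-\ell_t\langle u_t,\dot u_t\rangle=-\int(\psi_t^2+a^2|\nabla\psi_t|^2)\,d\mu_t=-D(t).
\]
This proves \eqref{eq:diss}. Since $\Lambda(u_0)\le C$ on $X_r$, it also proves \eqref{eq:ap1} on the interval of existence.

Let $M(t):=\int a^2d\mu_t$. Minkowski's inequality gives $\sqrt{M(t)}\le r+\int_0^t\sqrt D$, so
\begin{equation}\label{eq:moment}
M(t)\le C(1+t).
\end{equation}
By \eqref{eq:udot} and the Cauchy--Schwarz inequality, $\|\dot u_t\|_H\le C\sqrt{(1+M)D}\le Ch$. This bounds $\partial_t\rho_t$. Next,
\[
\Lambda(u_t)-\ell_t=\int a\psi_t\,d\mu_t,\qquad \psi_t-\rho_t=(\Lambda(u_t)-\ell_t)\,c_{u_t},
\]
and the integral is at most $\sqrt{MD}\le Ch$ in absolute value. This proves \eqref{eq:ap2}.

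Finally $|\dot a|\le C(1+h)$, so $|a(t)|\le C(1+t)$ on all characteristics issued from $K_r$. On a bounded time interval, $\chi$ and $\partial_t\chi$ therefore stay bounded, and the denominator in \eqref{eq:mult} stays away from zero. The solution is global.
\end{proof}

\begin{lemma}\label{lem:compact}
Let $v_k\in\Sph$ satisfy $\Lambda(v_k)\to\lambda\in\R$ and $\|\rho_{v_k}\|_{L^2(B)}\to0$. Then $\lambda$ is an eigenvalue and $\dist(v_k,S_\lambda)\to0$.
\end{lemma}

\begin{proof}
Every subsequence has a further subsequence converging to some $v\in\Sph$, weakly in $H$ and strongly in $L^2$. Along it, $\rho_{v_k}\to q_v-\lambda c_v$ pointwise and boundedly. Thus $q_v=\lambda c_v$, and $v\in S_\lambda$ by Lemma~\ref{lem:dense}. In particular $\Lambda(v)=\lambda=\lim\Lambda(v_k)$, so the convergence is strong in $H$.
\end{proof}

\subsection{The residual along a characteristic}

The following inequality is uniform in the size and in the sign of the output weight, neither of which we shall be able to control.

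\begin{lemma}\label{lem:trace}
Let $\theta(t)=(a(t),\omega(t))$ be a characteristic, let $s\ge L\ge1$, and set
\[
I_h:=\int_{s-L}^{s+L}h^2\,dt,\qquad I_\theta:=\int_{s-L}^{s+L}|\dot\theta|^2\,dt.
\]
Then
\[
\rho_s(\omega(s))^2\le64\,C_0^4\,L\,I_h+\frac{16}L\,I_\theta .
\]
\end{lemma}

\begin{proof}
Put $y(t):=\rho_t(\omega(t))$ and $k(t):=|\nabla\psi_t(\omega(t))|^2\ge0$. By \eqref{eq:flow},
\begin{equation}\label{eq:ay}
\dot a=-y+f_1,\qquad \dot y=-ka+f_2,
\end{equation}
with $f_1=\rho_t-\psi_t$ and $f_2=\partial_t\rho_t+\nabla(\rho_t-\psi_t)\cdot\dot\omega$, evaluated at $\omega(t)$. Since $k|a|=|\nabla\psi_t||\dot\omega|$, Lemma~\ref{lem:apriori} gives
\begin{equation}\label{eq:fb}
|f_1|\le C_0h,\qquad|f_2|\le C_0h(1+|\dot\omega|),\qquad k|a|\le C_0(1+h)|\dot\omega| .
\end{equation}
Only \eqref{eq:ay}, \eqref{eq:fb} and $|y|\le C_0$ are used below. These relations are preserved by $(a,y)\mapsto(-a,-y)$. They are also preserved by $(a,y)(t)\mapsto(-a,y)(2s-t)$, when $k$, $h$ and $|\dot\omega|$ are reflected in time as well. We may therefore assume that
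\[
y(s)=-\eta\quad\text{with }0\le\eta\le C_0,\qquad a(s)\ge0 .
\]
Suppose that the inequality fails. Then $\eta>0$ and
\begin{equation}\label{eq:contra}
\sqrt{LI_h}<\frac\eta{8C_0^2},\qquad\sqrt{I_\theta}<\frac{\eta\sqrt L}4 .
\end{equation}
Let $L'\in(0,L]$ be maximal such that $y\le-\eta/2$ on $[s,s+L']$. For $0\le\tau\le L'$,
\begin{equation}\label{eq:agrow}
a(s+\tau)-a(s)\ge\frac{\eta\tau}2-C_0\sqrt{\tau I_h}.
\end{equation}
Hence $a(s+\tau)\ge0$, and so $-ka\le0$, as soon as $\tau\ge\tau_0:=4C_0^2I_h/\eta^2$. For $\tau<\tau_0$ we bound $-ka$ by \eqref{eq:fb}. Integrating the equation for $y$ gives
\[
y(s+L')+\eta\le C_0\sqrt{\tau_0I_\theta}+2C_0\sqrt{I_hI_\theta}+C_0\sqrt{LI_h}.
\]
By \eqref{eq:contra} and $\eta\le C_0$, each of the first two terms is at most $\frac12C_0^2\sqrt{LI_h}$. The right-hand side is thus at most $2C_0^2\sqrt{LI_h}<\eta/4$, which forces $L'=L$. Now \eqref{eq:agrow} gives
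\[
a(s+L)-a(s)\ge\frac{\eta L}2-\frac\eta8\ge\frac{\eta L}4 .
\]
By the Cauchy--Schwarz inequality, $I_\theta\ge\eta^2L/16$. This contradicts \eqref{eq:contra}.
\end{proof}

\subsection{Steering the silent neurons}

\begin{lemma}\label{lem:steer}
Let $p_i\ge0$, $i\ge1$, and let $\mu^\circ\ge0$ be a measure on $K_r$ of mass $1-\sum_ip_i$ with $u_{\mu^\circ}\in\Sph$. Let times $s_i\ge0$ and targets $y_i\in B$ be given. Then there is $z=(z_i)\in B^{\mathbb N}$ such that, in the flow issued from
\[
\mu_0^z:=\mu^\circ+\sum_ip_i\,\delta_{(0,z_i)},
\]
the characteristic starting at $(0,z_i)$ lies in $\R\times\{y_i\}$ at time $s_i$, for every $i$.
\end{lemma}

\begin{proof}
Let $\omega_i^z(t)$ be the $B$-component of that characteristic. The map $z\mapsto\mu_0^z\in X_r$ is continuous on the compact product space $B^{\mathbb N}$. By Proposition~\ref{prop:wp}, so is $(z,t)\mapsto\omega_i^z(t)$. The sets
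\[
Z_n:=\{z:\omega_i^z(s_i)=y_i\text{ for all }i\le n\}
\]
are therefore compact and nested. It suffices to show that each is nonempty.

Fix the $z_i$ with $i>n$, and set $Y:=B^n$. This is a compact connected topological manifold of dimension $nd$, whose boundary consists of the points with some $z_i\in\partial B$. Define
\[
F_\kappa:Y\to Y,\qquad F_\kappa(z_1,\dots,z_n):=\bigl(\omega_i^z(\kappa s_i)\bigr)_{i\le n},\qquad0\le\kappa\le1 .
\]
We have $F_0=\mathrm{id}$. A neuron starting on $\partial B$ does not move, so $F_\kappa(\partial Y)\subset\partial Y$. Thus $F_1$ fixes the fundamental class of $H_{nd}(Y,\partial Y;\mathbb Z_2)$. For every interior point $y$, this class has nonzero image in $H_{nd}(Y,Y\setminus\{y\};\mathbb Z_2)$ \cite[Section 3.3]{Hat}. If $F_1$ omitted $y$, that image would be zero. Hence the compact set $F_1(Y)$ contains the interior of $Y$, and equals $Y$.
\end{proof}

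\subsection{Proof of Theorems~\ref{th:rate} and~\ref{th:generic}}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
We cut time into windows. To each window we assign a group of silent neurons, which will be evenly spread over $B$ at its midpoint. Set $t_1:=3$ and
\[
L_j:=(\log t_j)^{\gamma/2},\quad t_{j+1}:=t_j+2L_j,\quad I_j:=[t_j,t_{j+1}],\quad s_j:=t_j+L_j,\quad \beta_j:=\frac1{t_jL_j^2}.
\]
Then $L_j\ge1$ and $t_{j+1}\le3t_j$. Since $3\gamma/2>1$,
\[
\beta:=\sum_j\beta_j=\sum_j\frac{|I_j|}{2t_jL_j^3}\le C\int_3^\infty\frac{dt}{t(\log t)^{3\gamma/2}}<\infty .
\]
For each $j$, partition $B$ into finitely many Borel sets $B_{jk}$ of diameter at most $L_j^{-1/2}$. Let $v_{jk}$ be their volumes, and choose $y_{jk}\in B_{jk}$. Apply Lemma~\ref{lem:steer} to the countable family of indices $(j,k)$, with masses $p_{jk}:=m\beta_jv_{jk}/\beta$, times $s_j$ and targets $y_{jk}$. This gives points $z_{jk}$, and we take
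\[
\nu:=\frac1m\sum_{j,k}p_{jk}\,\delta_{z_{jk}} .
\]

Let $\theta_{jk}$ be the characteristic starting at $(0,z_{jk})$, and let $D_j:=\int_{I_j}D$. By the definitions of $D$ and $h$,
\[
\sum_kv_{jk}\int_{I_j}|\dot\theta_{jk}|^2\le\frac\beta{m\beta_j}D_j=\frac\beta m\,t_jL_j^2D_j,\qquad\int_{I_j}h^2\le4t_jD_j .
\]
Lemma~\ref{lem:trace} then yields
\[
\sum_kv_{jk}\,\rho_{s_j}(y_{jk})^2\le\frac Cm\,t_jL_jD_j .
\]
By \eqref{eq:ap1}, $\rho_{s_j}$ oscillates by at most $C_0L_j^{-1/2}$ on each $B_{jk}$. By \eqref{eq:ap2}, $\|\rho_t-\rho_{s_j}\|_\infty^2\le4C_0^2t_jL_jD_j$ for $t\in I_j$. Therefore
\[
\|\rho_t\|_{L^2(B)}^2\le\frac Cm\,t_jL_jD_j+\frac C{L_j}\qquad(t\in I_j).
\]
On $I_j$ the weight $1/(t(\log t)^\gamma)$ is at most $\beta_j$, and $|I_j|=2L_j$. Hence
\[
\int_{I_j}\frac{\|\rho_t\|^2_{L^2(B)}}{t(\log t)^\gamma}\,dt\le\frac CmD_j+C\beta_j .
\]
Summing over $j$ and using \eqref{eq:ap1} proves \eqref{eq:rate}.
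\end{proof}

Define
\[
\mathcal G:=\Bigl\{\mu_0\in X:\liminf_{T\to\infty}\mathcal R_T(\mu_0)=0\Bigr\}.
\]
Since $\mu^{[1]}=\widehat\mu$, Theorem~\ref{th:generic} follows from the next two lemmas.

\begin{lemma}\label{lem:G1}
For generic $\nu\in\Prob(B)$, the measure \eqref{eq:init} belongs to $\mathcal G$. For generic $\mu\in\Prob(K_1)$, one has $\mu^{[n]}\in\mathcal G$ for all $n\ge1$.
\end{lemma}

\begin{proof}
We have $\mathcal G=\bigcap_{k\ge3}\mathcal G_k$, where
\[
\mathcal G_k:=\{\mu_0\in X:\mathcal R_T(\mu_0)<1/k\text{ for some }T\ge k\}.
\]
By Proposition~\ref{prop:wp}, $\mathcal G_k\cap X_r$ is open in $X_r$ for every $r$. The maps $\nu\mapsto\mu^\circ+m\delta_0\otimes\nu$ and $\mu\mapsto\mu^{[n]}$ are narrowly continuous, and locally take values in a fixed $X_r$. The preimages of $\mathcal G_k$ under these maps are thus narrowly open. It remains to show that they are dense in total variation.

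Fix $\nu_0\in\Prob(B)$ and $0<\varepsilon<1$. Apply Theorem~\ref{th:rate} with $\mu^\circ+(1-\varepsilon)m\,\delta_0\otimes\nu_0$ in place of $\mu^\circ$, and $\varepsilon m$ in place of $m$. This gives $\nu'$ such that $\nu=(1-\varepsilon)\nu_0+\varepsilon\nu'$ yields an element of $\mathcal G$.

Likewise, fix $n$ and $\mu$ with $u_\mu\ne0$, and let $\tilde\mu:=(1-\varepsilon)\mu+\varepsilon\,\delta_0\otimes\nu'$. The function $u_{\tilde\mu}=(1-\varepsilon)u_\mu$ does not depend on $\nu'$. So $\tilde\mu^{[n]}$ is the sum of $(\varepsilon/n)\,\delta_0\otimes\nu'$ and a measure independent of $\nu'$. Theorem~\ref{th:rate} gives $\nu'$ with $\tilde\mu^{[n]}\in\mathcal G$.
\end{proof}

\begin{lemma}\label{lem:G2}
If $\mu_0\in\mathcal G$, then (i)--(iii) of Theorem~\ref{th:generic} hold.
\end{lemma}

\begin{proof}
By \eqref{eq:diss}, $\Lambda(u_t)$ decreases to some $\lambda\ge\lambda_1$. As $\mu_0\in\mathcal G$, there are $t_k\to\infty$ with $\|\rho_{t_k}\|_{L^2(B)}\to0$. Lemma~\ref{lem:compact} gives (i).

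Since $u_t$ is bounded in $H$, the same lemma shows, by contradiction, that for every $\varepsilon>0$ there is $C_\varepsilon$ with
\[
\dist(u_t,S_\lambda)^2\le\varepsilon+C_\varepsilon\|\rho_t\|_{L^2(B)}^2\qquad(t\ge C_\varepsilon).
\]
Moreover $|\ell_t-\lambda|\le C_0h(t)+\Lambda(u_t)-\lambda$, and $\int_3^\infty h^2\,dt/t<\infty$. This gives (ii). In case (iii), the eigenvalue $\lambda$ must be $\lambda_1$, and we apply \eqref{eq:gap}.
\end{proof}

\section{Proof of ground-state selection}\label{sec:ground}

In view of Lemmas~\ref{lem:G1} and~\ref{lem:G2}, we must show that the energy falls below $\lambda_2$ in finite time. We first prove this for a flow with frozen kernel.

\subsection{The frozen flow}

Define $A,J:H\to H^*$ by $Au:=\mathfrak a(u,\cdot)$ and $Ju:=\langle u,\cdot\rangle$. Let $\mathcal Y$ be the Hilbert space of square-integrable tangent vector fields on $B$. Define $G:\mathcal Y\to H$ and its adjoint $G^*:H^*\to\mathcal Y$ by
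\[
G\xi:=\int_B\mathrm d\varphi_\omega[\xi(\omega)]\,d\omega,\qquad(G^*f)(\omega)=\nabla\bigl[f(\varphi_\omega)\bigr],
\]
and set $\K:=GG^*$. By dominated convergence, $G^*$ is compact. It is also injective: if $G^*f=0$, then $f(\varphi_\omega)$ is constant on $B$ and vanishes on $\partial B$, so $f=0$ by Lemma~\ref{lem:dense}.

For $u\ne0$, let $\Pi_u$ be the orthogonal projection of $\mathcal Y$ onto $(G^*Ju)^\perp$. The \emph{frozen flow} is
\begin{equation}\label{eq:frozen}
\dot v=F(v):=-\K\bigl(Av-\ell(v)Jv\bigr)=-G\,\Pi_vG^*Av,\qquad\ell(v):=\frac{\langle v,\K Av\rangle}{\langle v,\K Jv\rangle}.
\end{equation}
By the compact embedding $H\subset L^2$, the denominator $\|G^*Jv\|_{\mathcal Y}^2$ is bounded away from zero on bounded subsets of $\Sph$. Hence $\ell$, $\Pi$ and $F$ are bounded and Lipschitz on such sets. The field $F$ is locally Lipschitz on $H\setminus\{0\}$, its flow preserves the $L^2$ norm, and
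\[
\frac d{ds}\Lambda(v)=-2\|\Pi_vG^*Av\|_{\mathcal Y}^2.
\]
Thus \eqref{eq:frozen} defines a continuous semiflow $(\Psi_s)_{s\ge0}$ on $\Sph$, with bounded orbits.

\begin{lemma}\label{lem:frozen}
For every $v_0\in\Sph$ there is an eigenvalue $\lambda$ with $\dist(\Psi_sv_0,S_\lambda)\to0$ as $s\to\infty$.
\end{lemma}

\begin{proof}
Let $v_s:=\Psi_sv_0$, $f_s:=Av_s-\ell(v_s)Jv_s$ and $g(s):=\|G^*f_s\|_{\mathcal Y}$. The function $g$ is Lipschitz and square-integrable, so $g(s)\to0$ and $\liminf\sqrt s\,g(s)=0$. As $f_s$ is bounded and $G^*$ is injective, $f_s\rightharpoonup0$ in $H^*$. Passing to weak limits of $v_s$, which lie in $\Sph$, we see that every limit point of $\ell(v_s)$ is an eigenvalue. These limit points form an interval, so $\ell(v_s)$ converges to an eigenvalue $\lambda$.

Since $v_s=v_0-G\int_0^sG^*f_\tau\,d\tau$, we have
\[
|\Lambda(v_s)-\ell(v_s)|=|f_s(v_s)|\le|f_s(v_0)|+g(s)\int_0^sg\le|f_s(v_0)|+C\sqrt s\,g(s).
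\]
The monotone function $\Lambda(v_s)$ therefore tends to $\lambda$. It follows that $\rho_{v_s}\to0$ pointwise and boundedly, and Lemma~\ref{lem:compact} applies.
\end{proof}

\subsection{Escape from the excited states}

In finite dimension, generic gradient trajectories avoid strict saddles \cite{LSJR}. Here $\K$ is compact and eigenvalues may be multiple, so we argue directly, by the classical method of invariant cones.

Fix an eigenvalue $\lambda>\lambda_1$. Put $Q:=A-\lambda J$ and $Q[z]:=(Qz)(z)$. Since $\Pi_vG^*Jv=0$, we have $F(v)=-G\,\Pi_vG^*Qv$.

\begin{lemma}\label{lem:cone}
For every small enough $\eta>0$ there is $\delta>0$ with the following property. If two solutions $v,v'$ of \eqref{eq:frozen} in $\Sph$ stay within distance $\delta$ of $S_\lambda$ for all $s\ge0$, then
\[
N(v_0-v_0')\ge0,\qquad\text{where }N(z):=Q[z]+\eta\|z\|_H^2 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} We claim that there is $c_0>0$ such that
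\begin{equation}\label{eq:coerc}
\|\Pi_uG^*Qz\|_{\mathcal Y}^2\ge-c_0\,Q[z]\qquad(u\in S_\lambda,\ z\in H).
\end{equation}
Otherwise there are $u_n\in S_\lambda$ and $z_n\in H$ with $\|\Pi_{u_n}G^*Qz_n\|_{\mathcal Y}^2<-Q[z_n]/n$. Write $z=z^-+z^0+z^+$ for the spectral decomposition below, at and above $\lambda$. We may assume that $z_n^0=0$ and $\|z_n^-\|_H=1$. The form $Q$ is coercive on the upper spectral subspace and $Q[z_n]<0$, so $z_n$ is bounded. Along a subsequence, $u_n\to u\in S_\lambda$ and $z_n\rightharpoonup z$. Here $\|z^-\|_H=1$, because the lower subspace has finite dimension. In the limit $\Pi_uG^*Qz=0$, so $Qz$ is a multiple of $Ju$ by the injectivity of $G^*$. Evaluating at $z^-$ gives $Q[z^-]=0$, which is false.

\emph{Step 2.} Let $\eta,\delta\le1$ and $z:=v-v'$. At a given time choose $u\in S_\lambda$ with $\|v-u\|_H\le\delta$, and put $\xi:=\Pi_uG^*Qz$. Then
\[
\dot z=-G\xi-G(\Pi_v-\Pi_u)G^*Qz-G(\Pi_v-\Pi_{v'})G^*Qv' .
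\]
Since $Q$ vanishes on $S_\lambda$, we have $\|Qv'\|_{H^*}\le C\delta$. The last two terms thus have norm at most $C\delta\|z\|_H$. With constants independent of $\eta$ and $\delta$, Young's inequality and \eqref{eq:coerc} give
\begin{align*}
\frac12\frac d{ds}N(z)&\le-\|\xi\|_{\mathcal Y}^2+C\eta\|\xi\|_{\mathcal Y}\|z\|_H+C\delta\|z\|_H^2\\
&\le\frac{c_0}2Q[z]+C_1(\eta^2+\delta)\|z\|_H^2 .
\end{align*}
Take $\eta\le c_0/(4C_1)$ and $\delta\le\eta^2$. Then $\frac d{ds}N(z)\le c_0N(z)$. If $N(z)$ were negative at $s=0$, it would tend to $-\infty$. This is impossible, since $z$ is bounded.
\end{proof}

Let $E$ be the space of functions $\int_B\varphi_\omega\,d\alpha(\omega)$, where $\alpha$ is a finite signed measure, normed by the infimum of $|\alpha|(B)$ over all representations. It is a Banach space, continuously embedded in $H$, and dense in $H$ by Lemma~\ref{lem:dense}. Its elements are exactly the functions $u_\mu$ with $\mu$ a compactly supported probability measure. Define
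\[
\Sigma:=\Sph\cap E,\qquad\mathcal O:=\{v_0\in\Sph:\Lambda(\Psi_sv_0)<\lambda_2\text{ for some }s\ge0\}.
\]

\begin{proposition}\label{prop:O}
The set $\mathcal O$ is open in $\Sph$, and $\mathcal O\cap\Sigma$ is dense in $\Sigma$ for the norm of $E$.
\end{proposition}

\begin{proof}
Openness follows from the continuity of $\Psi_s$. In the rest of the proof, $\Sigma$ carries the metric of $E$, for which it is complete.

Integration by parts on $B$ gives $\K f=-\int_B\varphi_\omega\,\Delta_B[f(\varphi_\omega)]\,d\omega$. So $\K$ is bounded from $H^*$ to $E$. Consequently $F$ is a locally Lipschitz vector field on $E\setminus\{0\}$, and $\Psi_s$ maps $\Sigma$ into itself. The time-$s$ map of such a field is a homeomorphism between open subsets of $E$, and here it preserves the $L^2$ norm. Hence $\Psi_s:\Sigma\to\Sigma$ is continuous and open.

Fix an eigenvalue $\lambda>\lambda_1$ and $\phi_1\in S_{\lambda_1}$. Choose $\eta$ in Lemma~\ref{lem:cone} so small that $N(\phi_1)<0$. The function $\phi_1$ is orthogonal to $S_\lambda$. We can therefore choose $\phi\in E$ close to $\phi_1$ in $H$, and decrease $\delta$, so that
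\[
N\bigl(\phi-\langle u,\phi\rangle u\bigr)<0\qquad\text{whenever }\dist(u,S_\lambda)\le\delta .
\]
Consider the closed set
\[
\mathcal Z_\lambda:=\{u\in\Sigma:\dist(\Psi_su,S_\lambda)\le\delta\text{ for all }s\ge0\}.
\]
For $u\in\mathcal Z_\lambda$, let $u_\varepsilon:=(u+\varepsilon\phi)/\|u+\varepsilon\phi\|_{L^2}\in\Sigma$. Then $u_\varepsilon-u=\varepsilon(\phi-\langle u,\phi\rangle u)+O(\varepsilon^2)$ in $E$. For small $\varepsilon\neq0$ we get $N(u_\varepsilon-u)<0$, so $u_\varepsilon\notin\mathcal Z_\lambda$ by Lemma~\ref{lem:cone}. Thus $\mathcal Z_\lambda$ is nowhere dense in $\Sigma$. The same is true of its preimages under the continuous open maps $\Psi_k$, $k\in\mathbb N$.

By Lemma~\ref{lem:frozen}, $\Sigma\setminus\mathcal O$ is contained in the union of these preimages over $k$ and $\lambda>\lambda_1$. Baire's theorem concludes the proof.
\end{proof}

\subsection{Large output weights}

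The next lemma adapts the lazy-training limit of \cite{COB} to the constrained flow.

\begin{lemma}\label{lem:lazy}
Let $v_0\in\mathcal O$, $R_n\to\infty$, and $\mu_0^n\in X_{R_n}$ with $u_{\mu_0^n}=v_0$. Suppose that the $B$-marginal of $R_n^{-2}a^2\mu_0^n$ converges in total variation to $p\,d\omega$, for a constant $p>0$. Then, for all large $n$, the flow issued from $\mu^n_0$ satisfies $\Lambda(u_t)<\lambda_2$ for some $t$.
\end{lemma}

\begin{proof}
Fix $S$ with $\Lambda(\Psi_Sv_0)<\lambda_2$, and let $\Sph_0:=\{u\in\Sph:\Lambda(u)\le\Lambda(v_0)\}$. Both flows stay in this bounded set. Constants below do not depend on $n$.

For a bounded operator $\mathcal T:H^*\to H$, define $\ell(u,\mathcal T)$ and $F(u,\mathcal T):=-\mathcal T(Au-\ell(u,\mathcal T)Ju)$ as in \eqref{eq:frozen}, with $\mathcal T$ in place of $\K$. There is $\varepsilon_0>0$ such that both are bounded and Lipschitz on $\Sph_0\times\{\|\mathcal T-\K\|\le\varepsilon_0\}$. Rescale time by $t=s/(pR_n^2)$, and set
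\[
\mathcal T_s^nf:=\frac1{pR_n^2}\int\Bigl(f(\varphi_\omega)\varphi_\omega+a^2\,\mathrm d\varphi_\omega\bigl[\nabla[f(\varphi_\omega)]\bigr]\Bigr)\,d\mu_t^n .
\]
By \eqref{eq:mult} and \eqref{eq:udot},
\[
\ell_t=\ell(u_t,\mathcal T_s^n),\qquad\frac d{ds}u_t=F(u_t,\mathcal T_s^n).
\]
The hypothesis gives $\mathcal T_0^n\to\K$ in operator norm.

As long as $s\le S$ and $\|\mathcal T^n_s-\K\|\le\varepsilon_0$, the multiplier is bounded, so $\|\psi_t\|_{C^1}\le C$. During this time, by \eqref{eq:flow}, each output weight moves by at most $CR_n^{-2}$ and each position by at most $CR_n^{-1}$. Since the features are smooth in $\omega$, this implies $\|\mathcal T_s^n-\mathcal T_0^n\|\le C/R_n$. For large $n$, a continuity argument shows that these bounds hold on all of $[0,S]$. Hence $\mathcal T_s^n\to\K$ uniformly on $[0,S]$. By Gronwall's lemma, the network at time $S/(pR_n^2)$ converges in $H$ to $\Psi_Sv_0$.
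\end{proof}

\subsection{Proof of Theorem~\ref{th:ground} and Corollary~\ref{cor:dense}}

\begin{proof}[Proof of Theorem~\ref{th:ground}]
The set
\[
\mathcal V:=\{\mu\in\Prob(K_1):u_\mu\ne0,\ u_\mu/\|u_\mu\|_{L^2}\in\mathcal O\}
\]
is narrowly open. We check that it is dense in total variation. Let $\kappa:=\|u_\mu\|_{L^2}>0$. By Proposition~\ref{prop:O}, there are signed measures $\alpha=\alpha^+-\alpha^-$ of arbitrarily small total variation such that $v:=u_\mu/\kappa+\int\varphi_\omega\,d\alpha\in\mathcal O$. The measure
\[
\mu+\kappa\bigl(\delta_1\otimes\alpha^++\delta_{-1}\otimes\alpha^-\bigr)
\]
represents $\kappa v$. Dividing it by its mass gives an element of $\mathcal V$ close to $\mu$.

By Lemma~\ref{lem:G1}, a generic $\mu$ therefore belongs to $\mathcal V$ and satisfies $\mu^{[n]}\in\mathcal G$ for all $n$. The sequence $\mu^{[n]}$ satisfies the hypotheses of Lemma~\ref{lem:lazy}, with $R_n=n/\|u_\mu\|_{L^2}$ and $p=\frac13$. For all large $n$ the energy thus falls below $\lambda_2$, and Lemma~\ref{lem:G2} gives convergence to the ground state.
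\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dense}]
We may assume $\varepsilon<1$. Set $p:=\varepsilon/6$. By Proposition~\ref{prop:O}, choose $v_0\in\mathcal O\cap E$ with $\|v_0-u_{\mu_0}\|_H\le\varepsilon$. Choose a compactly supported probability measure $\mu'$ with $p\,u_{\mu'}=v_0-(1-3p)u_{\mu_0}$. Consider
\[
\mu_0^n:=(1-3p)\mu_0+p\,\mu'+\frac p2(\delta_n+\delta_{-n})\otimes d\omega+p\,\delta_0\otimes\nu_n,
\]
where $\nu_n$ is chosen by Theorem~\ref{th:rate} so that $\mu_0^n\in\mathcal G$. This measure represents $v_0$ and is within $6p=\varepsilon$ of $\mu_0$ in total variation. Lemma~\ref{lem:lazy} with $R_n=n$, followed by Lemma~\ref{lem:G2}, shows that $\tilde\mu_0=\mu_0^n$ works for large $n$.
\end{proof}

\section{Proof of the complementary results}\label{sec:compl}

\begin{proof}[Proof of Proposition~\ref{prop:all}]
We follow the escape argument of \cite{CB,DE}. Since $u_t\rightharpoonup u_\infty$ in $H$, and the features and their first derivatives range over compact subsets of $H$, we have $\psi_t\to\psi_*:=q_{u_\infty}-\lambda c_{u_\infty}$ in $C^1(B)$.

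Suppose that $\psi_*$ takes a negative value; the positive case is symmetric. The function $\psi_*$ is smooth and vanishes on $\partial B$. By Sard's theorem it has a regular value $-\eta<0$ with $O:=\{\psi_*<-\eta\}\neq\emptyset$. There is $T_0$ such that, for $t\ge T_0$, we have $\psi_t\le-\eta/2$ on $\overline O$ and $\nabla\psi_t\cdot\nabla\psi_*>0$ on a fixed neighborhood of $\partial O$. Along a characteristic,
\[
\dot a\ge\frac\eta2\quad\text{while }\omega\in\overline O,\qquad\frac d{dt}\psi_*(\omega)=-a\,\nabla\psi_t\cdot\nabla\psi_* .
\]
Hence, on $[T_0,\infty)$, the set $(0,\infty)\times O$ is forward invariant and $(-\infty,0]\times O$ is backward invariant.

Let $T>T_0$. By Lemma~\ref{lem:steer} with all $p_i=0$, some characteristic issued from $\{0\}\times B$ lies in $\R\times O$ at time $T$. If $a(T)\le0$, then $a(T_0)\le-\eta(T-T_0)/2$. This is impossible for large $T$, since $\chi_{T_0}(\{0\}\times B)$ is compact. The open set $(0,\infty)\times O$ therefore meets $\Supp\mu_T$, and
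\[
D(t)\ge\frac{\eta^2}4\,\mu_T\bigl((0,\infty)\times O\bigr)>0\qquad(t\ge T).
\]
This contradicts \eqref{eq:ap1}. So $\psi_*=0$, and $u_\infty\in S_\lambda$ by Lemma~\ref{lem:dense}. Finally $\liminf h=0$ by \eqref{eq:ap1}. Then \eqref{eq:ap2} and monotonicity give $\Lambda(u_t)\to\lambda=\Lambda(u_\infty)$, so the convergence is strong in $H$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(a) No eigenfunction $\phi$ belongs to $C^\infty(\Omega)$, because $W=\lambda+\Delta\phi/\phi$ a.e.\ where $\phi\ne0$. On the other hand, $\|u_\mu\|_{H^k}\le C_k\int|a|\,d\mu$ for every $k$. This proves the first assertion. If a flow with $\{0\}\times B\subset\Supp\mu_0$ converged in $W_2$, then $\int|a|\,d\mu_t$ would be bounded, while $u_t$ would converge to an eigenfunction by Proposition~\ref{prop:all}. This proves the second.

Suppose now that $\|u_t-\phi\|_{L^2}=O(t^{-\alpha})$. By \eqref{eq:moment}, $\|u_t\|_{H^l}\le C_l\sqrt{1+t}$ for every $l$. Interpolation gives, for $k<l$,
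\[
\|u_{2^{j+1}}-u_{2^j}\|_{H^k}\le C_{k,l}\,2^{-j\alpha(1-k/l)+jk/(2l)} .
\]
For fixed $k$ and large $l$ this is summable in $j$. So $\phi\in H^k(\Omega)$ for all $k$, a contradiction.

(b) Let $\pi$ exchange the first two coordinates, and let $\iota(a,w,b):=(-a,\pi w,b)$. This is an isometry of $\R\times B$. It satisfies $u_{\iota_\#\mu}=-u_\mu\circ\pi$ and $\psi_{\iota_\#\mu}(\pi w,b)=-\psi_\mu(w,b)$. By uniqueness, $\iota$-invariance of the measure is preserved by the flow. In that case $u_t$ is odd under $\pi$, while $\phi_1$ is even. Thus $\langle u_t,\phi_1\rangle=0$ and $\Lambda(u_t)\ge\lambda_2$.

Let $v(x):=x_1-x_2$, so that $c_v\ne0$ by Lemma~\ref{lem:dense}. For small $\varepsilon>0$, the measure $\mu:=(1+\varepsilon a\,c_v(\omega))\,\mathfrak m$ is an $\iota$-invariant probability measure with a smooth positive density. It satisfies $\langle u_\mu,v\rangle=\frac\varepsilon3\|c_v\|_{L^2(B)}^2>0$. All the measures $\mu^{[n]}$ are therefore well defined and $\iota$-invariant.
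\end{proof}

\section{Conclusion and perspectives}

For generic initial measures, the constrained flow of \cite{DE} finds an eigenvalue without any assumption on the trajectory. With widely spread output weights, it converges generically to the ground state in $H^1$. For rough potentials this happens while the parameters diverge, so convergence has to be measured on the represented function.

Three limitations remain. Our notion of genericity is topological: the generic set depends on $W$, and the proofs do not certify a prescribed initial law. We do not show that excited levels are generically avoided when $n$ is small, and at such a level we obtain only the averaged convergence of Theorem~\ref{th:generic}(ii). Finally, the threshold $n_0$ is not quantified, and no claim is made about the dependence of the constants on the dimension.

\end{document}
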